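\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}\newcommand{\cX}{\mathcal X}
\newcommand{\RR}{\mathbb R}\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\sat}{sat}

\title{Multiple integral actions for conservative abstract systems with an
unknown input nonlinearity: continuous static feedback allows two, but not three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we study a single-input conservative (or dissipative) linear
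system with bounded control operator, followed by a chain of $m$ integrators.
The input acts through an unknown Lipschitz monotone nonlinearity that vanishes
only at zero. Under invertibility, compactness, observability and non-resonance
assumptions, we prove that one continuous static state feedback can ensure
global asymptotic stability for all such nonlinearities if and only if $m\le2$.
For $m=2$ a linear law suffices. For $m\ge3$ every continuous static law fails,
even locally, for some smooth strictly increasing nonlinearity, and this already
happens for the triple integrator. We then give two explicit designs valid for
every $m$. The first is static and uses a known lower bound on the nonlinearity.
The second needs no such bound, but uses an adaptive parameter and a gain that
grows with time. A wave equation illustrates the results.
\end{abstract}

\section{Introduction}

Damping feedback for conservative systems tolerates a very poor knowledge of the
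actuator. Starting from Slemrod's work \cite{slemrod}, stability under saturating
or monotone input nonlinearities has been obtained for large classes of
infinite-dimensional systems, see, e.g., \cite{LS,MBA,HP}, and \cite{marx} for
recent decay estimates. Ma et al.\ \cite{ma} showed that an integral action can
be added to the loop. Their feedback does not depend on the nonlinearity: it
works for every Lipschitz nondecreasing function that vanishes only at zero. We
call such a feedback \emph{universal}. They left open the case of multiple
integral actions, for which they suggested nested saturations.

In finite dimensions, chains of integrators with a saturated input are well
understood. A saturated linear law can globally stabilize a double integrator,
also in the presence of neutrally stable modes \cite{TB}, but not a longer chain
\cite{fuller,SY}. Nonlinear laws remove this limitation
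\cite{teel,SSY,megretski}, and low-and-high gain designs tolerate some
uncertainty on the saturation \cite{SLT}. For long chains, these designs all use
quantitative information on the actuator, such as lower bounds on its slope and
level. One may therefore ask whether a better nonlinear design could do without
this information, as the design of \cite{ma} does for one integrator.

In this article we answer this question and the one left open in \cite{ma}. We
work under the assumptions of that paper, in particular with a scalar input and
a bounded control operator.
\begin{itemize}
\item With two integrators there is a universal linear feedback
(Theorem~\ref{th:two}).
\item With three or more, no continuous static feedback is universal, even
locally (Theorem~\ref{th:three}). The obstruction of \cite{fuller,SY} concerns
linear laws and large states. The present one concerns all continuous laws and
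arbitrarily small states. To our knowledge it is new even for the triple
integrator.
\item Any number of integrators can be handled by a static law if a lower bound
on the nonlinearity is known (Theorem~\ref{th:bound}), and by an adaptive
time-varying law if it is not (Theorem~\ref{th:adapt}).
\end{itemize}

Several tools are borrowed. The compactness argument for Theorem~\ref{th:two} is
a time-domain use of Zames--Falb multipliers \cite{ZF}. The proof of
Theorem~\ref{th:three} follows the signs of successive derivatives, as is
customary in oscillation theory \cite{KC}. The last two designs combine Teel's
coordinates \cite{teel}, the low-gain Lyapunov functions of \cite{ZDL} and
forwarding with, respectively, Megretski's scheduling \cite{megretski} and gain
adaptation in the spirit of \cite{LR}.

Section~\ref{sec:problem} sets the problem, and Section~\ref{sec:design} states
the results. They are proved in Section~\ref{sec:proofs} and applied to a wave
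equation in Section~\ref{sec:wave}.

\emph{Notations.} Spaces are real, $\RR_+=[0,\infty)$, $|\cdot|$ is the Euclidean
norm and $\cI$ is the identity operator. We write $f_\pm=\max(\pm f,0)$ and
$\sat(s)=\max(-1,\min(s,1))$. The letters $c,C$ denote positive constants that
may change from line to line.

\section{Problem statement and preliminaries}\label{sec:problem}

Let $\cX$ be a Hilbert space and $m\ge1$. On $\cX_e=\cX\times\RR^m$ we consider
\begin{equation}\label{plant}
\dot x=\cA x+\cB\psi(u),\qquad \dot z_1=\cC x,\qquad
\dot z_{j+1}=z_j\quad(1\le j<m).
\end{equation}
Here $\cA$ generates a $C_0$-semigroup, $\cB:\RR\to\cX$ is bounded and is
identified with a vector of $\cX$, and $\cC:D(\cA)\to\RR$ is $\cA$-bounded.
Solutions are mild solutions, with $z_1(t)=z_1(0)+\cC\int_0^tx(s)\dd s$.

\begin{definition}
The class $\cN$ consists of the globally Lipschitz nondecreasing functions
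$\psi:\RR\to\RR$ such that $\psi(s)=0$ if and only if $s=0$.
\end{definition}

\begin{definition}
A continuous map $\kappa:\cX_e\to\RR$ \emph{stabilizes} \eqref{plant} through
$\psi$ if, with $u=\kappa(x,z)$, the origin is Lyapunov stable and every maximal
solution is global and tends to zero in norm. It is \emph{universal} if it
stabilizes \eqref{plant} through every $\psi\in\cN$.
\end{definition}

Local solutions exist for every continuous $\kappa$. Indeed, since $\cB$ has rank
one, the input-to-state map is compact from $C([0,T])$ to $C([0,T];\cX_e)$, and
Schauder's theorem applies for small $T$. A solution can be continued as long as
its input stays bounded. Uniqueness holds when $\kappa$ is locally Lipschitz, and
is not required otherwise.

The class $\cN$ and the next two assumptions are those of \cite{ma}.

\begin{assumption}\label{as1}
There is a bounded, self-adjoint, coercive operator $\cP$ with
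$\langle\cP\cA x,x\rangle\le0$ on $D(\cA)$. The operator $\cA$ has a bounded
inverse, and the embedding of $D(\cA)$ in $\cX$ is compact.
\end{assumption}

\begin{assumption}\label{as2}
One has $\cC\cA^{-1}\cB\neq0$. Moreover, if $\cB^*\cP e^{t\cA}x=0$ for all
$t\ge0$, then $x=0$.
\end{assumption}

From now on $\cX$ carries the equivalent scalar product
$\langle\cP\cdot,\cdot\rangle$, so that $\cP=\cI$. We write $v=\psi(u)$ for the
input received by the plant. For every continuous $v$, dissipativity gives
\begin{equation}\label{energy}
\|x(t)\|^2-\|x(s)\|^2\le2\int_s^tv\,\cB^*x,\qquad s\le t.
\end{equation}

The chain can be separated from the plant by forwarding. Put
$\gamma_j=-\cC\cA^{-j}\cB$. As $\gamma_1\ne0$, the triangular system
\[
z_j-\cC\cA^{-j}x=\sum_{i=1}^j\gamma_{j-i+1}\zeta_i,\qquad1\le j\le m,
\]
defines a bounded, boundedly invertible change of variables
$(x,z)\mapsto\xi=(x,\zeta)$. The left-hand sides $\hat z_j$ satisfy
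$\dot{\hat z}_j=\hat z_{j-1}+\gamma_jv$, with $\hat z_0=0$. Hence \eqref{plant}
becomes
\begin{equation}\label{normal}
\dot x=\cA x+\cB v,\qquad\dot\zeta_1=v,\qquad
\dot\zeta_{j+1}=\zeta_j\quad(1\le j<m).
\end{equation}
We use these coordinates below.

\section{Controller design}\label{sec:design}

\subsection{Universal feedback for two integrators}

Define
\begin{equation}\label{yeta}
y=\cB^*x+\zeta_1,\qquad
\eta=\cB^*\cA^{-1}x-(\cB^*\cA^{-1}\cB)\zeta_1+\zeta_2 .
\end{equation}
For $m=1$, the law $u=-y$ is the one of \cite{ma} for a particular value of its
parameter. For $m=2$, one has $\dot\eta=y$ along \eqref{normal}, whatever the
input.

\begin{theorem}[At most two integrators]\label{th:two}
Let Assumptions \ref{as1} and \ref{as2} hold. The feedback $u=-y$ is universal
for $m=1$, and the feedback $u=-y-\eta$ is universal for $m=2$.
\end{theorem}

The first statement is due to \cite{ma}. For $m=2$ the Lyapunov functional
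depends on $\psi$ and does not control differences of solutions, so the
$m$-dissipativity argument of \cite{ma} is not available. The main point of the
proof, in Section~\ref{sec:p1}, is the precompactness of every mild solution.

\subsection{An obstruction for three or more integrators}

\begin{theorem}[At least three integrators]\label{th:three}
Consider \eqref{normal} with $m\ge3$, where $\cA$ generates any bounded
$C_0$-semigroup and $\cB$ is bounded. The case $\cX=\{0\}$ is allowed.
\begin{enumerate}
\item For every continuous $\kappa:\cX_e\to\RR$ there is an odd, bounded,
strictly increasing, $C^\infty$ function $\psi\in\cN$ such that, with
$v=\psi(\kappa(\xi))$, the origin either is not an isolated equilibrium or is
unstable.
\item If $\kappa$ is moreover Lipschitz near the origin, the same conclusion
holds for every $\psi\in\cN$ such that $\psi(s)=O(|s|^N)$ as $s\to0$, where
$N=(m-1)(2m+3)$.
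\end{enumerate}
\end{theorem}

\begin{corollary}
Under Assumptions \ref{as1} and \ref{as2}, system \eqref{plant} has a universal
continuous static feedback if and only if $m\le2$.
\end{corollary}

The proof is in Section~\ref{sec:p2}. Its idea is that a very flat nonlinearity
makes the motion so slow that the sign of a continuous feedback is essentially
decided by $\zeta_m$. For $m\ge3$, a force that always points towards $\zeta_m=0$
sends the state back there at least as fast as it left.

Exponentially stable linear filters of the state do not help. Let
$\dot f=Hf+L_1x+L_2\zeta$ with $H$ a Hurwitz matrix and $L_1,L_2$ bounded, and
write the chain as $\dot\zeta=S\zeta+e_1v$. If $MS-HM=L_2$, then $(x,f-M\zeta)$
is the state of a new plant with a bounded semigroup, to which
Theorem~\ref{th:three} applies.

\subsection{Two designs for any number of integrators}

For $0<\theta\le\theta_0$, where $\theta_0\|\cA^{-1}\|\le1/2$, put
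$\cR_\theta=(\cI+\theta\cA^{-1})^{-1}$ and
\begin{equation}\label{coords}
q_j=\sum_{i=1}^j\binom{j-1}{i-1}\theta^{i-1}\zeta_i,\qquad
\tilde x=x-\theta\cA^{-1}\sum_{j=1}^m\cR_\theta^j\cB q_j,\qquad
\tilde y=\langle\cR_\theta^m\cB,\tilde x\rangle .
\end{equation}
Define the following functions of $\xi$:
\[
U_\theta=|q|^2+\|\tilde x\|^2,\qquad Q_\theta=|q|^2+\tilde y^2,\qquad
b_\theta=q_1+\dots+q_m+\tilde y .
\]
With $\beta^2=m+4^m\|\cB\|^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{bbound}
b_\theta^2\le\beta^2U_\theta,\qquad b_\theta^2\le(m+1)Q_\theta .
\end{equation}
We fix $\theta_0$ small enough for Lemma~\ref{lem:forms} below. It depends only
on $\cA$, $\cB$ and $m$.

Suppose first that a function $\alpha\in\cN$ with $|\psi|\ge|\alpha|$ is known.
Choose $\delta>0$ and an odd, continuous, nondecreasing function $\chi$ on
$[-\delta,\delta]$ with $|\alpha(\chi(s))|\ge|s|$. One may take the inverse of
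$s\mapsto s\min\{\alpha(|s|),-\alpha(-|s|)\}$, $|s|\le1$. If
$\liminf_{s\to0}\alpha(s)/s>0$, one may take $\chi$ linear. Set
\begin{equation}\label{static}
\theta(\xi)=\max\{\theta\in(0,\theta_0]:\ \beta^2\theta^2U_\theta(\xi)\le\delta^2\},
\qquad u=-\chi\big(\theta(\xi)\,b_{\theta(\xi)}(\xi)\big).
\end{equation}

\begin{theorem}[Known lower bound]\label{th:bound}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $m\ge1$ and
$\alpha\in\cN$. The feedback \eqref{static} is bounded and continuous, and it
stabilizes \eqref{plant} through every $\psi\in\cN$ with $|\psi|\ge|\alpha|$. It
is locally Lipschitz if $\chi$ is Lipschitz.
\end{theorem}

Taking $\alpha=\psi$ solves the problem for each known $\psi\in\cN$ and every
$m$. Item 2 of Theorem~\ref{th:three} shows that, for $m\ge3$ and flat $\alpha$,
the feedback cannot be made Lipschitz.

If no lower bound is known, consider instead the controller
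\begin{equation}\label{adaptive}
u=-\sat\big((1+t)\,b_\theta(\xi)\big),\qquad
\theta=\frac{\theta_0}{(1+\tau)^2},\qquad
\dot\tau=\theta^2Q_\theta(\xi),\qquad\tau(0)=0 .
\end{equation}

\begin{theorem}[Adaptive time-varying feedback]\label{th:adapt}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $m\ge1$. For every
$\psi\in\cN$ and every $\xi(0)$, the closed loop \eqref{plant}, \eqref{adaptive}
has a unique global solution, $\tau$ is bounded and $\xi(t)\to0$. Moreover, for
each $\psi$, $\sup_{t\ge0}(\|\xi(t)\|+\tau(t))\to0$ as $\xi(0)\to0$.
\end{theorem}

The command in \eqref{adaptive} is bounded, but the gain $1+t$ is not. Both
theorems are proved in Section~\ref{sec:p3}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:two}}\label{sec:p1}

We start with a compactness criterion.

\begin{lemma}\label{lem:compact}
Under Assumption \ref{as1}, a solution of \eqref{normal} on $\RR_+$ that is
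bounded, is uniformly continuous and has a bounded input has a precompact range.
\end{lemma}

\begin{proof}
We have $\cA\int_t^{t+h}x=x(t+h)-x(t)-\cB\int_t^{t+h}v$. For fixed $h>0$, the
averages $h^{-1}\int_t^{t+h}x$ are thus bounded in $D(\cA)$, hence precompact in
$\cX$. They converge to $x(t)$ as $h\to0$, uniformly in $t$.
\end{proof}

Let $m=2$ and $\psi\in\cN$. Put
\[
\varphi(s)=-\psi(-s),\qquad\Phi(s)=\int_0^s\varphi,\qquad
w=(x,\zeta_1),\qquad\sigma=y+\eta .
\]
Then $\varphi\in\cN$, $v=-\varphi(\sigma)$, and $(w,\eta)$ are coordinates on
$\cX_e$. The closed loop is a globally Lipschitz perturbation of a linear system,
so it defines a continuous semiflow. With $\|w\|^2=\|x\|^2+\zeta_1^2$, inequality
\eqref{energy} gives, for any continuous input,
\begin{equation}\label{passive}
\|w(t)\|^2-\|w(s)\|^2\le2\int_s^tvy .
\end{equation}
Hence $V=\frac12\|w\|^2+\Phi(\eta)$ satisfies
\begin{equation}\label{lyap}
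V(t)+\int_s^ty\,\big(\varphi(\eta+y)-\varphi(\eta)\big)\le V(s).
\end{equation}
The integrand is nonnegative, and $\Phi$ is positive definite and radially
unbounded. So the origin is stable and all solutions are bounded.

\begin{proposition}\label{prop:uc}
Every solution of this closed loop is uniformly continuous on $\RR_+$.
\end{proposition}

\begin{proof}
For a bounded continuous function $f$ and $0<\varepsilon<1$, let
\[
f^\varepsilon(t)=\frac1\varepsilon\int_0^\infty e^{-s/\varepsilon}f(t+s)\dd s,
\qquad\text{so that}\qquad\varepsilon\dot f^\varepsilon=f^\varepsilon-f .
\]
Put $a=\sigma^\varepsilon$ and $k=(\varphi\circ\sigma)^\varepsilon$. By linearity
and time invariance, $\hat w=(1+\varepsilon)w^\varepsilon-w$ is a trajectory of
the open-loop $w$-system. Its input is $-\varepsilon(k+\dot k)$. Since
$\dot\eta=y$, its output is
$\varepsilon(y^\varepsilon+\dot y^\varepsilon)=\varepsilon\dot a$. By
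\eqref{passive},
\begin{equation}\label{what}
\|\hat w(t)\|^2\le\|\hat w(0)\|^2-2\varepsilon^2\int_0^t\dot a\,(k+\dot k).
\end{equation}

Let $\Gamma(s)=s\varphi(s)-\Phi(s)$. Convexity of $\Phi$ gives, for all
$s_1,s_2$,
\[
\varphi(s_1)(s_2-s_1)\le\Phi(s_2)-\Phi(s_1),\qquad
s_1\big(\varphi(s_2)-\varphi(s_1)\big)\le\Gamma(s_2)-\Gamma(s_1).
\]
Take $s_1=\sigma(t)$ and $s_2=\sigma(t+s)$, and average in $s$ with the weight
above. With $F=(\Phi\circ\sigma)^\varepsilon$ and
$H=(\Gamma\circ\sigma)^\varepsilon$, we get $\varphi(\sigma)\dot a\le\dot F$ and
$\sigma\dot k\le\dot H$. As $\varphi(\sigma)=k-\varepsilon\dot k$ and
$\sigma=a-\varepsilon\dot a$, these inequalities read
\[
\dot ak-\varepsilon\dot a\dot k\le\dot F,\qquad
-\dot ak-\varepsilon\dot a\dot k\le\tfrac{\mathrm d}{\mathrm dt}(H-ak).
\]
Adding them with weights $(1-\varepsilon)/2$ and $(1+\varepsilon)/2$ yields
\[
-\varepsilon\,\dot a\,(k+\dot k)\le\frac{\mathrm d}{\mathrm dt}
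\Big[\frac{1-\varepsilon}2F+\frac{1+\varepsilon}2(H-ak)\Big].
\]
The bracket is bounded independently of $t$ and $\varepsilon$, because $\sigma$
is bounded. So \eqref{what} gives
$\|\hat w(t)\|^2\le\|\hat w(0)\|^2+C\varepsilon$.

By continuity of $w$, $\hat w(0)\to0$ as $\varepsilon\to0$. Thus $w$ is the
uniform limit on $\RR_+$ of the Lipschitz functions
$(1+\varepsilon)w^\varepsilon$. Finally, $\dot\eta=y$ is bounded.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:two}.}
Let $m=2$. By Lemma~\ref{lem:compact} and Proposition~\ref{prop:uc}, LaSalle's
principle applies. It is enough to show that a bounded solution with constant $V$
is zero. By \eqref{lyap}, such a solution satisfies
$\varphi(\eta+y)=\varphi(\eta)$ at all times.

If $y(t)\ne0$, then $\varphi$ is constant on the segment joining $\eta(t)$ and
$\eta(t)+y(t)$, which contains $\eta(t+s)$ for small $s>0$. If $y(t)=0$, then
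$\varphi(\eta(t+s))-\varphi(\eta(t))=o(s)$, since $\varphi$ is Lipschitz. The
continuous function $v=-\varphi(\eta)$ has therefore a zero right derivative
everywhere, and is constant. As $\zeta_1$ is bounded, $v=0$. Hence $\eta=0$ and
$y=\dot\eta=0$.

Now $\cB^*e^{t\cA}x(0)=-\zeta_1$ is constant. Its integral
$\cB^*\cA^{-1}(e^{t\cA}-\cI)x(0)$ is bounded, so $\zeta_1=0$. Then $x(0)=0$ by
Assumption~\ref{as2}.

For $m=1$ we recall the argument. By \eqref{passive} and monotonicity, $\|w(t)\|$
and $\|w(t+h)-w(t)\|$ are nonincreasing in $t$, so Lemma~\ref{lem:compact}
applies. On a solution of constant norm, $y=0$ and $v=0$, and the previous
paragraph concludes. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:three}}\label{sec:p2}

Write $p=\zeta_m$, so that $p^{(j)}=\zeta_{m-j}$ for $j<m$ and $p^{(m)}=v$. Let
\[
\rho(\xi)=\max\{\|x\|,|\zeta_1|,\dots,|\zeta_{m-1}|\},\qquad
\kappa_0(p)=\kappa(0,\dots,0,p),
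\]
and use the norm $\max\{\rho(\xi),|p|\}$ on $\cX_e$. For any $\psi\in\cN$, the
point $(0,\dots,0,p)$ is an equilibrium if and only if $\kappa_0(p)=0$. We may
thus assume that $\kappa(0)=0$ and that, for some $r\in(0,1]$,
$\kappa_0(p)\neq0$ for $0<|p|\le r$. We have to prove instability.

\medskip\noindent\textbf{Choice of the nonlinearity.} Set
\[
\omega(s)=\sup_{|p|\le r,\ \rho(\xi)\le s}|\kappa(\xi)-\kappa_0(p)|
+\sup_{|p|\le s}|\kappa_0(p)| .
\]
The segment $\{\rho=0,\ |p|\le r\}$ is compact and $\kappa$ is continuous. So
$\omega(s)$ is finite for small $s$ and tends to $0$ with $s$. The only property
of $\psi\in\cN$ that we shall use is
\begin{equation}\label{flat}
|\psi(\pm\omega(s))|=O(s^N)\qquad(s\to0).
\end{equation}
In item 2, $\omega(s)=O(s)$ once $r$ is small, so \eqref{flat} holds.

For item 1, let $\omega_n=\omega(2^{-n})+2^{-n}$ for large $n$. Choose even
nonnegative Schwartz functions $h_n$ that are positive exactly for
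$|s|>\omega_n$. If $c_n>0$ decreases fast enough, $h=\sum c_nh_n$ is smooth,
bounded, integrable and positive off zero, and $h\le2^{-nN}$ on $[0,\omega_n]$.
Then $\psi(s)=\int_0^sh$ has the stated properties and satisfies \eqref{flat}.

\medskip\noindent\textbf{Solutions that stay small.}
Let $c_0=1/(4(m-2)!)$. We fix a small $I_*\in(0,1]$, to be decreased finitely
many times, and put $r_*=\min\{r,c_0I_*/4\}$. Suppose that a solution on $\RR_+$
satisfies
\begin{equation}\label{small}
x(0)=0,\qquad p(0)=0,\qquad\rho(\xi(0))=a>0,\qquad
\sup_{t\ge0}\|\xi(t)\|\le r_* .
\end{equation}
We shall reach a contradiction for a suitable initial state of any size
$a\le r_*$. This proves instability. Define the nondecreasing function
\[
I(t)=a+\int_0^t|v(s)|\dd s .
\]
In this subsection $c$ and $C$ are independent of $I_*$, of $a$ and of the
solution.

\begin{lemma}\label{lem:small}
Assume \eqref{small}. If $I_*$ is small enough, the following statements hold
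whenever $I(t)\le I_*$.
\begin{enumerate}
\item[(i)] If $v(t)\kappa_0(p(t))\le0$, then $|v(t)|\le I(t)^{2m+2}$.
\item[(ii)] If $s\le t$ is within distance $1$ of a zero of $p$ in $[0,t]$, then
$|v(s)|\le I(t)^{2m+2}$.
\item[(iii)] If $|p^{(m-1)}|\ge I(s)/4$ on $[s,t]$, then $t-s\le C/I(s)$.
\item[(iv)] If $t-s\le C_1/I(s)$ for all $s\in[t_0,t]$, then
\[
\int_{t_0}^t(1+t-s)^mI(s)^{2m+2}\dd s\le(1+C_1)^{m+2}I(t)^m .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{rho}
\rho(\xi(t))\le CI(t)^{1/(m-1)} .
\end{equation}
The semigroup is bounded and $x(0)=0$, so $\|x(t)\|\le CI(t)$. Put
$\ell=I(t)^{-1/(m-1)}\ge1$. On $[0,t]$ we have $|p|\le1$ and
$|p^{(m-1)}|\le I(t)=\ell^{1-m}$. This implies $|p^{(j)}(t)|\le C\ell^{-j}$ for
$1\le j\le m-1$. If $t\le\ell$, use Taylor's formula at $0$ and $a\le I(t)$. If
$t>\ell$, use the interpolation inequality
$\|p^{(j)}\|_\infty\le C(\ell^{-j}\|p\|_\infty+\ell^{m-1-j}\|p^{(m-1)}\|_\infty)$
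on $[t-\ell,t]$. This proves \eqref{rho}.

In (i), $\kappa(\xi(t))$ has the sign of $v(t)$, so
$|\kappa|\le|\kappa-\kappa_0|\le\omega(CI(t)^{1/(m-1)})$. In (ii), \eqref{rho}
bounds $|\dot p|$ on $[0,t]$, so both $|p(s)|$ and $\rho(\xi(s))$ are at most
$CI(t)^{1/(m-1)}$. The same bound on $|\kappa|$ follows. In both cases
\eqref{flat} gives $|v|\le CI(t)^{2m+3}\le I(t)^{2m+2}$.

For (iii), apply the mean value theorem to the finite difference of $p$ of order
$m-1$ and step $h=(t-s)/(m-1)$. It gives $h^{m-1}I(s)/4\le2^{m-1}$, and
$I(s)\le1$.

For (iv), we have $I(s)\le(1+C_1)/(1+t-s)$ and $I(s)\le I(t)$. The integrand is
thus at most $(1+C_1)^{m+2}I(t)^m(1+t-s)^{-2}$.
\end{proof}

We call $t_0$ a \emph{good crossing} if $p(t_0)=0$ and, for one sign
$\epsilon\in\{-1,1\}$,
\[
\epsilon\dot p(t_0)\ge c_0I(t_0),\qquad
\epsilon p^{(j)}(t_0)\ge0\quad(2\le j\le m-1).
\]

\begin{proposition}\label{prop:cross}
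Assume \eqref{small}, and that $p\,\kappa_0(p)<0$ for $0<|p|\le r$. If $I_*$ is
small enough, every good crossing $t_0$ is followed by a good crossing $t_1$ such
that
\[
I(t_0)+cI(t_0)^{m-1}\le I(t_1)<I_* .
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:small} and the sign condition are unchanged by the reflection
$(p,v)\mapsto(-p,-v)$, so we take $\epsilon=1$. We count time from $t_0$ and put
\[
I_0=I(t_0),\qquad a_j=p^{(j)}(t_0)\ge0,\qquad f=-v .
\]
Note that $a_{m-1}\le I_0$ and $I_0\le a_1/c_0\le I_*/4$. Let $T\in(0,\infty]$ be
the first return time of $p$ to zero. By (i),
\begin{equation}\label{fminus}
f_-(t)\le I(t)^{2m+2}\qquad\text{if }0<t<T\text{ and }I(t)\le I_* .
\end{equation}
For $0\le t\le L$, write Taylor's formula at the times $t$ and $L$ and eliminate
$a_{m-1}$. This gives
\begin{equation}\label{green}
p(t)=\Big(\frac tL\Big)^{m-1}p(L)
+\sum_{j=1}^{m-2}\frac{a_j}{j!}\big(t^j-t^{m-1}L^{j-m+1}\big)
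+\int_0^LG(t,s)f(s)\dd s,
\end{equation}
where
\[
G(t,s)=\frac{(t-ts/L)^{m-1}-(t-s)_+^{m-1}}{(m-1)!}\in[0,L^{m-1}].
\]

\emph{Step 1: the solution returns to zero.}
Let $L=8/(c_0I_0)$. Suppose that $L\le T$ and $I(L)\le4I_0$. Since $m\ge3$,
\eqref{fminus} and \eqref{green} give
\[
p(L/2)\ge a_1L/4-L^m(4I_0)^{2m+2}\ge2-CI_0^{m+2}>1,
\]
which is impossible. So the part of $[0,T)$ where $I\le4I_0$ has length at most
$C/I_0$.

Let $e(t)=\int_0^tf_-$. Let $T'$ be the supremum of the times $t\le T$ such that
$I\le I_*$ and $e\le I/8$ on $[0,t]$. Since $\int_0^tf=I(t)-I_0-2e(t)$,
\begin{equation}\label{top}
p^{(m-1)}(t)=a_{m-1}+I_0-I(t)+2e(t)\le-I(t)/4
\qquad\text{if }t\le T'\text{ and }I(t)\ge4I_0 .
\end{equation}
By (iii) and the previous paragraph, $t-s\le C/I(s)$ for $0\le s\le t\le T'$. In
particular $T'\le C/I_0$.

By \eqref{fminus} and (iv), $e(T')\le CI(T')^m<I(T')/8$. Also $I(T')<I_*$, since
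otherwise \eqref{top} would give $|p^{(m-1)}(T')|\ge I_*/4>r_*$. Therefore
$T'=T$. With $I_1=I(T)$, we have proved
\begin{equation}\label{error}
T\le C/I_0,\qquad I_1<I_*,\qquad
\int_0^T(1+T-s)^mf_-(s)\dd s\le CI_1^m .
\end{equation}

\emph{Step 2: the derivatives at the return.}
Put $a_i^+=-p^{(i)}(T)$ for $1\le i\le m-1$, and
$(n)_i=n(n-1)\cdots(n-i+1)$. Take $L=T$ in \eqref{green} and differentiate $i$
times at $t=T$:
\begin{equation}\label{return}
a_i^+=\sum_{j=1}^{m-2}\frac{(m-1)_i-(j)_i}{j!}\,a_jT^{j-i}+\int_0^TK_if,
\qquad
K_i(s)=\frac{(T-s)^{m-1-i}}{(m-1-i)!}\Big[1-\Big(1-\frac sT\Big)^i\Big].
\end{equation}
Every term of the sum is nonnegative, and $0\le K_i(s)\le(1+T-s)^m$.

Consider first $i=m-1$. If $I_1\le4I_0$, the term $j=1$ and \eqref{error} give
\[
a_{m-1}^+\ge a_1T^{2-m}-CI_1^m\ge cI_1^{m-1}.
\]
If $I_1>4I_0$, the same lower bound follows from \eqref{top}. Consequently
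\begin{equation}\label{gain}
I_1-I_0\ge\int_0^Tf=a_{m-1}+a_{m-1}^+\ge cI_1^{m-1}.
\end{equation}

Now let $i\le m-2$. For $1\le s\le T-1$,
\[
K_i(s)\ge\frac{s(T-s)}{T\,(m-2)!}\ge2c_0 .
\]
On the rest of $[0,T]$, which has measure at most $2$, (ii) gives
$|f|\le I_1^{2m+2}$. Using \eqref{error}, and then \eqref{gain} with $I_*$ small,
we obtain
\[
\int_0^TK_if\ge2c_0(I_1-I_0)-CI_1^m\ge c_0(I_1-I_0).
\]
Thus all the $a_i^+$ are positive. For $i=1$, the term $j=1$ in \eqref{return}
equals $(m-2)a_1$, which is at least $c_0I_0$. Hence $a_1^+\ge c_0I_1$, and $T$
is a good crossing with $\epsilon=-1$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:three}.}
Suppose first that $p\,\kappa_0(p)<0$ for $0<|p|\le r$. Start from $\dot p(0)=a$,
all other components being zero. Then $0$ is a good crossing. Under \eqref{small},
Proposition~\ref{prop:cross} produces infinitely many good crossings. Between two
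consecutive ones $I$ increases by at least $ca^{m-1}$, yet $I$ stays below $I_*$.
This is a contradiction.

Otherwise $\kappa_0>0$ on $(0,r]$ or $\kappa_0<0$ on $[-r,0)$. By reflection it
is enough to treat the first case. Start from $p^{(m-1)}(0)=a$, all other
components being zero, and assume \eqref{small}. With $e(t)=\int_0^tv_-$ we have
$p^{(m-1)}=I-2e$.

Suppose that $e\le I/8$ on $[0,t]$. Then $p^{(m-1)}\ge3I/4$ there, so $p>0$ on
$(0,t]$ and $I(t)\le4r_*/3<I_*$. Statements (i), (iii) and (iv) give $t\le C/a$
and $e(t)\le CI(t)^m<I(t)/8$. By continuity, $e\le I/8$ holds for all times. This
contradicts $t\le C/a$. \hfill$\blacksquare$

\subsection{Proofs of Theorems \ref{th:bound} and \ref{th:adapt}}\label{sec:p3}

The change of variables $\xi\mapsto(\tilde x,q)$ is triangular. So $U_\theta$ is
equivalent to $\|\xi\|^2$, uniformly for $\theta$ in compact subsets of
$(0,\theta_0]$. Put $W_\theta=\theta U_\theta$.

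\begin{lemma}\label{lem:forms}
If $\theta_0$ is small enough, then $\partial_\theta W_\theta\ge cU_\theta$ for
$0<\theta\le\theta_0$. Moreover, along any solution of \eqref{normal} with
continuous input, and for any continuous monotone function $\theta(\cdot)$ with
values in $(0,\theta_0]$,
\begin{equation}\label{diss}
\big[U_\theta(\xi)\big]_s^t\le
\int_s^t\big(2vb_\theta+\theta b_\theta^2-\theta Q_\theta\big)
+\int_s^t\partial_\theta U_\theta\dd\theta .
\end{equation}
The same inequality holds for $W_\theta$, with the first integrand multiplied by
$\theta$.
\end{lemma}

\begin{proof}
From \eqref{coords}, $\partial_\theta q_1=0$ and
$\theta\partial_\theta q_j=(j-1)(q_j-q_{j-1})$ for $j\ge2$. Summation by parts
gives
\[
\partial_\theta(\theta|q|^2)=mq_m^2+\sum_{j=2}^m(j-1)(q_j-q_{j-1})^2\ge c|q|^2 .
\]
Also $\|\theta\partial_\theta\tilde x\|\le C\theta|q|$. Hence
$\partial_\theta W_\theta\ge c|q|^2+\|\tilde x\|^2-C\theta|q|\|\tilde x\|$, which
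proves the first claim.

Next let $\theta$ be constant, and put $v_j=v+\theta(q_1+\dots+q_j)$, with
$v_0=v$. Pascal's rule gives $\dot q_{j+1}-\dot q_j=\theta q_j$, so
$\dot q_j=v_{j-1}$. Define $x_0=x$ and
$x_j=x_{j-1}-\theta\cA^{-1}\cR_\theta^j\cB q_j$, so that $x_m=\tilde x$. As
$\cR_\theta^{j-1}-\theta\cA^{-1}\cR_\theta^j=\cR_\theta^j$, induction gives
$\dot x_j=\cA x_j+\cR_\theta^j\cB v_j$ in the mild sense.

With $\bar q=q_1+\dots+q_m$, we deduce
\[
\tfrac{\mathrm d}{\mathrm dt}|q|^2=2v\bar q+\theta\bar q^2-\theta|q|^2,\qquad
\big[\|\tilde x\|^2\big]_s^t\le2\int_s^t(v+\theta\bar q)\tilde y,
\]
the second relation being \eqref{energy} for $\tilde x$. Their sum is
\eqref{diss}, because $b_\theta=\bar q+\tilde y$. For variable $\theta$, freeze it
on the intervals of a partition of $[s,t]$ and let the mesh tend to zero. The sum
of the jumps converges to the Stieltjes integral.
\end{proof}

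In both designs the input need not be square integrable. The next lemma obtains
strong convergence from monotonicity instead. We write $b(t)$, $Q(t)$, $U(t)$,
$W(t)$ for the values at $(\theta(t),\xi(t))$.

\begin{lemma}\label{lem:conv}
Let Assumptions \ref{as1} and \ref{as2} hold. Let $\theta(\cdot)$ be continuous
and monotone, with values in a compact subset of $(0,\theta_0]$. Let $\xi$ be a
bounded solution of \eqref{normal} on $\RR_+$ with input
$v(t)=-\varphi(g(t)b(t))$, where $\varphi$ is bounded, continuous and
nondecreasing, $\varphi(0)=0$, and either $g=\theta$ or $g(t)=1+t$. If $Q$ is
integrable on $\RR_+$, then $\xi(t)\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: precompactness.}
By \eqref{bbound}, $b\in L^2(\RR_+)$. For $0<h\le1$ write
$\Delta f(t)=f(t+h)-f(t)$. Then $\Delta\xi$ solves \eqref{normal} with input
$\Delta v$, and $b_{\theta(t)}(\Delta\xi(t))=\Delta b(t)+O(|\Delta\theta(t)|)$.
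By \eqref{diss}, $E(t)=U_{\theta(t)}(\Delta\xi(t))$ satisfies
\[
E(t)\le E(0)+\int_0^t\big(2\Delta v\,\Delta b+C|\Delta b|^2+C|\Delta\theta|\big)
+C\int_0^tE\,|\mathrm d\theta| .
\]
Monotonicity of $\varphi$ gives $\Delta v\,\Delta(gb)\le0$, whence
\[
\Delta v\,\Delta b\le C|b(t)|\,|\Delta g(t)|/g(t+h).
\]
Since $\theta$ is monotone and bounded, $\int_0^\infty|\Delta\theta|\le Ch$. The
right-hand side of the last display also has integral at most $Ch$. For
$g=\theta$ this is because $b$ is bounded, and for $g=1+t$ it follows from the
Cauchy--Schwarz inequality.

Moreover $E(0)\to0$ and $\|\Delta b\|_{L^2}\to0$ as $h\to0$. The measure
$|\mathrm d\theta|$ is finite, so Gronwall's lemma gives $\sup_tE(t)\to0$. Thus
$\xi$ is uniformly continuous, and its range is precompact by
Lemma~\ref{lem:compact}.

\emph{Step 2: the limit set.}
The function $Q$ is integrable and uniformly continuous, so it tends to zero. If
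$\bar\theta>0$ is the limit of $\theta$, it follows that $\zeta(t)\to0$ and
$\langle\cR_{\bar\theta}^m\cB,x(t)\rangle\to0$. As $vb\le0$, \eqref{diss} shows
that $U(t)-\int_0^t\theta b^2-C\int_0^t|\mathrm d\theta|$ is nonincreasing. So
$U(t)$ converges, and therefore $\|x(t)\|$ converges.

Let $\Omega$ be the set of limit points of $x(t)$. The input is bounded, and its
integral over $[t+s_1,t+s_2]$ tends to zero for fixed $s_1,s_2$, because
$\zeta_1\to0$. Approximating $s\mapsto e^{(T-s)\cA}\cB$ by step functions, we get
$x(t+T)-e^{T\cA}x(t)\to0$ for each $T\ge0$. By precompactness,
$e^{T\cA}\Omega=\Omega$. All points of $\Omega$ have the same norm, so $\Omega$
is contained in
\[
\cX_u=\{x:\ \|e^{T\cA}x\|=\|x\|=\|(e^{T\cA})^*x\|\ \text{ for all }T\ge0\}.
\]
By the canonical decomposition of a contraction semigroup \cite{NF}, $\cX_u$ is a
closed reducing subspace on which the semigroup is unitary. In particular
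$(\cA^{-1})^*=-\cA^{-1}$ on $\cX_u$. For $x\in\Omega$ and $t\ge0$ we thus have
\[
0=\langle\cR_{\bar\theta}^m\cB,e^{t\cA}x\rangle
=\cB^*e^{t\cA}(\cI-\bar\theta\cA^{-1})^{-m}x .
\]
Assumption~\ref{as2} gives $x=0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:bound}.}
For $\xi\ne0$, the function $\theta\mapsto\theta W_\theta(\xi)$ has a positive
derivative and tends to zero with $\theta$. So $\theta(\xi)$ is well defined,
equals $\theta_0$ near the origin, and is locally Lipschitz by the implicit
function theorem. By \eqref{bbound}, $\theta|b_\theta|\le\delta$ at
$\theta=\theta(\xi)$. The feedback is thus well defined, bounded and as regular
as stated, and all maximal solutions are global. If $|\psi|\ge|\alpha|$, the
choice of $\chi$ gives
\begin{equation}\label{sector}
vb\le-\theta b^2 .
\end{equation}

We claim that $\theta(t)=\theta(\xi(t))$ is nondecreasing. Fix $t$ and apply
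\eqref{diss} on $[t,t+h]$ with the constant parameter $\theta_*=\theta(t)$. The
integrand is continuous, and nonpositive at time $t$ by \eqref{sector}. Hence
\[
\beta^2\theta_*W_{\theta_*}(\xi(t+h))\le\delta^2(1+\varepsilon_h),
\qquad0\le\varepsilon_h=o(h).
\]
Since $W_\theta$ increases with $\theta$, this gives
$\theta(t+h)\ge\theta_*/(1+\varepsilon_h)$. The continuous function
$\theta(\cdot)$ has a nonnegative lower right Dini derivative everywhere, which
proves the claim.

Consequently $\theta(t)\in[\theta(0),\theta_0]$ and
$U(t)\le\delta^2/(\beta\theta(0))^2$, so $\xi$ is bounded. By \eqref{diss} and
\eqref{sector}, $Q$ is integrable. Lemma~\ref{lem:conv} applies with $g=\theta$
and $\varphi(s)=-\psi(-\chi(s))$, extended by constants outside
$[-\delta,\delta]$. Thus $\xi(t)\to0$. If $\xi(0)$ is small, then
$\theta\equiv\theta_0$ and $U$ is nonincreasing, which gives stability.
\hfill$\blacksquare$

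\medskip\noindent\textbf{Proof of Theorem \ref{th:adapt}.}
The nonlinear terms are locally Lipschitz, $v$ is bounded and
$0\le\dot\tau\le C\|\xi\|^2$. So there is a unique global solution. As $\theta$
is nonincreasing, Lemma~\ref{lem:forms} gives
\begin{equation}\label{Wtau}
\big[W+\tau\big]_s^t\le\int_s^t\theta\,(2vb+\theta b^2).
\end{equation}
We have $vb\le0$ and $\theta^2b^2\le(m+1)\dot\tau$. Therefore
$W\le W(0)+m\tau$, and
\begin{equation}\label{unsat}
\theta^2b^2\le\beta^2\theta W\le\beta^2\theta_0\,\frac{W(0)+m\tau}{(1+\tau)^2}.
\end{equation}

Let $\delta_\psi=\min\{\psi(1),-\psi(-1)\}>0$, and consider a time at which
$\theta|b|\le\delta_\psi$. If $(1+t)|b|\ge1$, then $vb\le-\delta_\psi|b|$, and
the integrand in \eqref{Wtau} is nonpositive. Otherwise it is at most
$\theta_0^2(1+t)^{-2}$. So
\begin{equation}\label{tail}
\big[W+\tau\big]_s^t\le\theta_0^2/(1+s)
\qquad\text{if }\theta|b|\le\delta_\psi\text{ on }[s,t].
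\end{equation}
If $\tau$ were unbounded, \eqref{unsat} would give $\theta|b|\le\delta_\psi$ for
all large times, and \eqref{tail} would bound $\tau$. Hence $\tau$ is bounded.
Then $\theta$ is bounded away from zero, $W$ and $\xi$ are bounded, and $Q$ is
integrable. Lemma~\ref{lem:conv}, with $g=1+t$ and $\varphi(s)=-\psi(-\sat s)$,
gives $\xi(t)\to0$.

Finally, let $\varepsilon>0$ satisfy $2\beta^2\theta_0\varepsilon<\delta_\psi^2$,
and choose $T$ with $\theta_0^2/(1+T)<\varepsilon$. By continuous dependence,
$W+\tau<\varepsilon$ on $[0,T]$ if $\xi(0)$ is small enough. As long as
$W\le2\varepsilon$, we have $\theta|b|\le\delta_\psi$ by \eqref{unsat}. So
\eqref{tail} with $s=T$ gives $W+\tau<2\varepsilon$ for all times.
\hfill$\blacksquare$

\section{Example of a wave equation with several integral actions}\label{sec:wave}

Consider a string with displacement $d(s,t)$, $s\in[0,1]$, driven by a uniform
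force, and integrate the position of its free end:
\[
d_{tt}=d_{ss}+\psi(u),\qquad d(0,t)=d_s(1,t)=0,\qquad
\dot z_1=d(1,t),\qquad\dot z_{j+1}=z_j .
\]
Take $x=(d,d_t)$ in $\{d\in H^1(0,1):d(0)=0\}\times L^2(0,1)$, with the energy
norm. The generator is skew-adjoint and has a compact inverse. Its eigenvalues
$\pm i\lambda_n$, with $\lambda_n=(n+\frac12)\pi$, are simple, and
$\int_0^1\sin(\lambda_ns)\dd s=1/\lambda_n\ne0$. This gives observability.
Moreover
\[
\cC\cA^{-1}x=-\int_0^1s\,d_t\dd s,\qquad
\cC\cA^{-2}x=-\int_0^1s\,d\dd s,\qquad
\cB^*\cA^{-1}x=\int_0^1d\dd s .
\]
So $\gamma_1=\frac12$, $\gamma_2=0$ and $\cB^*\cA^{-1}\cB=0$, and
Assumptions~\ref{as1} and \ref{as2} hold.

For $m=2$, Theorem~\ref{th:two} shows that
\[
u=-\int_0^1(1+2s)\big(d(s,t)+d_t(s,t)\big)\dd s-2(z_1+z_2)
\]
gives global asymptotic stability for every $\psi\in\cN$. For $m=3$, no
continuous static feedback has this property. If $m=3$ and $\psi(s)=s^{19}$ near
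zero, no locally Lipschitz static feedback gives even local asymptotic stability,
since $N=18$. The continuous law \eqref{static} with $\alpha=\psi$ stabilizes
this system globally.

\section{Conclusion}

For single-input systems with a bounded control operator that satisfy
Assumptions~\ref{as1} and \ref{as2}, we determined how many integral actions a
continuous static feedback can handle when the input nonlinearity is only known
to lie in $\cN$. The answer is two. Longer chains can be stabilized with a lower
bound on the nonlinearity, or with adaptation and a growing gain.

Several questions remain open. The obstruction uses nonlinearities that are flat
at zero, and we do not know whether one static law can globally stabilize a long
chain through all $\psi\in\cN$ with $\psi'(0)>0$. We have not treated general
time-invariant dynamic controllers, unbounded control operators, or internal
models with repeated nonzero frequencies.

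\end{document}
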